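\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Qrb}{\mathbb Q}
\newcommand{\Ber}{\operatorname{Bernoulli}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\vbar}{\bar v}
\newcommand{\sumw}{\Sigma_{\mathrm w}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\half}[1]{\lfloor #1/2\rfloor}
\DeclareMathOperator{\KL}{KL}

\title{\bfseries Halve the Budget, Count the Disagreements:\\
A Short Proof of the Price of a Certified Scaling Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

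\begin{document}
\maketitle

\begin{abstract}
A best-of-$k$ scaling curve is certified when one confidence band of half-width $\eps$ covers all $K$ of its points. Sarkar and Baichoo showed that on a benchmark of $M$ questions this takes $K/\eps+\min(M,\eps^{-2})+s/\eps^2$ generated answers, up to logarithms, where $s$ measures within-question noise. They also found the number of correctness queries required, and one audit that meets both rates without knowing $s$. We give a short proof of their whole theorem. Our audit compares each budget with half that budget, uses a table of one label per question as budget zero, and takes its sample sizes from a pilot count of disagreements. Its analysis needs Bernstein's inequality at a fixed sample size and no confidence sequence. Of the six terms in the two lower bounds, four come from one inequality at one law, and the other two from telling two biased coins apart. All constants and logarithmic factors are explicit.
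\end{abstract}

\section{Introduction}\label{sec:intro}

A language model can answer a question $k$ times and let a verifier choose among the answers. The accuracy of that choice, plotted against $k$, is a test-time scaling curve. Someone who picks a budget from the plot needs error bars that hold at every $k$ together, and those error bars are paid for by generating answers and grading them.

\citet[Theorem~4]{sarkar2026} determined both costs on a fixed benchmark, up to logarithmic factors. Their upper bound is a multilevel audit. It handles the first budget by racing two procedures, one based on Maclaurin's inequality and the other on an exponential inequality for pairs of draws. Later levels run confidence sequences over a grid of bets, and an exchange argument, with a separate reduction for tied scores, bounds their variances. The lower bounds use one construction for each calibration term, further laws for the noise terms, and an anti-concentration argument in four parameter ranges for the term in $M$.

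The theorem can be proved with much less. We keep the multilevel plan and one of their hard laws, and arrange the argument so that a single calculation serves every budget and both resources.

\paragraph{What the proof needs.} The result is Theorem~\ref{thm:main}, which has the hypotheses and all three conclusions of the original. Five steps prove it.
\begin{itemize}[leftmargin=*]
\item \emph{A union bound for winners} (Lemma~\ref{lem:windows}). If the winners at budgets $k$ and $\half k$ disagree, one of three windows was won by an answer with the less likely label. Ties need no separate treatment.
\item \emph{A budget zero} (Section~\ref{sec:audit}). A table of one label per question has a known average. With the table as budget zero, the first budget is estimated like every other one. This removes the race, the balanced rounds and the paired inequality.
\item \emph{One pilot} (Appendix~\ref{app:upper}). Each sample size is an affine function of a binomial count, so there is no stopping time to analyze. Answers and queries are bounded by the same sum, with weights $1$ and $1/j$.
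\item \emph{One law for four terms} (Appendix~\ref{app:bands}). Raising a success probability $r$ by $9\eps$ takes order $1/\eps+r/\eps^2$ labels to detect. Applied to one score band per budget, this gives the calibration term and the noise term for both resources.
\item \emph{Two coins for the list} (Appendix~\ref{app:tables}). One pair of priors gives the term $\min(M,\eps^{-2})$, whichever of its two arguments is smaller.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the theorem and Section~\ref{sec:audit} defines the audit. Section~\ref{sec:related} traces the ideas to their sources. The proof is completed in Appendices~\ref{app:conv} and~\ref{app:main}, and it invokes no result of \citet{sarkar2026}.

\section{The problem}\label{sec:model}

\paragraph{Paths and winners.} We use the model and notation of \citet{sarkar2026}. There are $M$ questions. Answers at question $x$ are independent draws of a pair $(S,Y)$ from an unknown distribution $P_x$, where $S$ is a real score and the label $Y\in\{0,1\}$ records correctness. A \emph{law} is the collection $(P_x)_{x\le M}$. A \emph{path} consists of successive answers to a single question. The \emph{winner} of a set of positions on a path is the earliest answer with the highest score in that set, and $W_k$ is the label of the winner of positions $1,\ldots,k$. The curve to be certified is
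\[
\theta_k=\frac1M\sum_{x=1}^Mp_k(x),\qquad p_k(x)=\E(W_k\mid x),\qquad 1\le k\le K.
\]

\paragraph{Audits and their costs.} At each step an audit uses its random seed and its past observations to take one of three actions. It generates an answer at some question and sees the score, or it queries the label of an earlier answer, or it stops and returns intervals $I_1,\ldots,I_K$ of width at most $2\eps$. It is \emph{valid} if, at every law, with probability at least $1-\delta$ it stops with $\theta_k\in I_k$ for all $k$. Let $N$ count its generated answers and $m$ its queries. Querying an answer a second time reveals nothing, so we may assume $m\le N$.

\paragraph{Noise along the curve.} For any sequence $z_1,\ldots,z_K$ write $z_{\ge j}=\max_{j\le k\le K}z_k$. The within-question variance and its tail sum are
\[
\vbar_k=\frac1M\sum_xp_k(x)\{1-p_k(x)\},\qquad \sumw=\sum_{j=1}^K\vbar_{\ge j}.
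\]

\section{The price on a fixed list}\label{sec:theory}

The audit exploits the following fact. At a question where the winner's label is predictable, doubling the budget seldom changes it.

\begin{lemma}[Three windows]\label{lem:windows}
Let $2\le k\le K$ and $h=\half k$. At every law, ties included, a path at a uniformly random question satisfies $\Prb(W_k\ne W_h)\le6\vbar_h$.
\end{lemma}

\begin{proof}
Fix the question $x$ and put $p=p_h(x)$. The windows $[1,h]$, $[h+1,2h]$ and $[k-h+1,k]$ have union $[1,k]$, and the winner of each has a $\Ber(p)$ label. The winner of $[1,k]$ also wins any window that contains it. So $W_h$ and $W_k$ are both among these three labels, and if they differ, one of the three takes the less likely value. By a union bound this has probability at most $3\min(p,1-p)\le6p(1-p)$. Average over $x$.
\end{proof}

For $0\le v\le1/4$ and $0\le s\le Kv$, a law belongs to $\mathcal C(M,K,v,s)$ if the score distribution at each question is continuous, $\max_k\vbar_k\le v$ and $\sumw\le s$. With $M_\eps=\min(M,\eps^{-2})$, $a_*=\min(v,s)$ and $H_K=\sum_{j\le K}1/j$, the two rates are
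\[
R_N=\frac K\eps+M_\eps+\frac s{\eps^2},\qquad
R_m=\frac{H_K}\eps+M_\eps+\frac{a_*\{1+\log(s/a_*)\}}{\eps^2},
\]
where the last term is zero if $a_*=0$. The logarithmic factors are
\[
J=1+\lfloor\log_2K\rfloor,\qquad L=\lceil\log(3K/\delta)\rceil .
\]
The class limits only where cost is measured. Validity is required at every law.

\begin{theorem}[The Sarkar--Baichoo rates, with explicit factors]\label{thm:main}
Let $0<\delta\le1/4$ and $0<\eps\le1/32$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The infimum over valid audits of the supremum of $\E N$ over $\mathcal C(M,K,v,s)$ lies between $R_N/2100$ and $600LJ^2R_N$.
\item Each valid audit has $\E m\ge R_m/2100$ at some law in $\mathcal C(M,K,v,s)$.
\item There is a valid audit, depending only on $M,K,\eps,\delta$, such that for all $v,s$ and every law in $\mathcal C(M,K,v,s)$,
\[
\E N\le600LJ^2R_N\qquad\text{and}\qquad\E m\le600LJ^2R_m .
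\]
\end{enumerate}
\end{theorem}

\paragraph{Two obstructions.} The first obstruction is a score band. With uniform scores, the winner at budget $k$ falls with probability $1/4$ in a band of length at most $1/k$. If answers there are correct with a small probability $r$, a valid audit must query order $1/\eps+r/\eps^2$ of them. It generates at least $k$ answers on average for each one it finds, which leads to the first and third terms of $R_N$. Adding the queries over all bands, with weight $1/k$ on band $k$, leads to the first and third terms of $R_m$. The second obstruction is a benchmark on which each question has a fixed, unknown label. The audit must then estimate an average of $M$ bits, which takes order $M_\eps$ queries.

\section{The halving audit}\label{sec:audit}

Put $t=\lceil J/\eps\rceil$. Every path below starts at an independent, uniformly random question. On a path the audit queries only the \emph{records}, meaning the first answer and each answer that scores strictly above all earlier ones. These labels determine every $W_k$ up to the length of the path.
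\begin{enumerate}[leftmargin=*]
\item \emph{Build budget zero.} If $M\le\eps^{-2}$, generate and query one answer at each question $x$, and call its label $f(x)$. Otherwise set $f\equiv0$. In both cases $\theta_0=M^{-1}\sum_xf(x)$ is known. For a later path at question $x$, define
\[
W_0=f(x),\qquad D_k=W_k-W_{\half k}\quad(1\le k\le K).
\]
\item \emph{Count disagreements.} Draw $Lt$ pilot paths of length $K$. Let $C_k$ be the number of them with $D_k\ne0$, and set $n_k=6t(C_k+L)$.
\item \emph{Sample the differences.} Draw $n_{\ge1}$ fresh paths, giving the $i$th one length $\max\{k:n_k\ge i\}$. Let $\bar D_k$ be the average of $D_k$ over the first $n_k$ of them.
\item \emph{Add up.} Set $\widehat\theta_0=\theta_0$ and $\widehat\theta_k=\widehat\theta_{\half k}+\bar D_k$, and return $I_k=[\widehat\theta_k-\eps,\widehat\theta_k+\eps]$.
\end{enumerate}
Repeated halving takes any budget to zero in at most $J$ steps, so it suffices to estimate the mean of each $D_k$ to within $1/t$. The table does not have to be accurate, because the mean of $D_1$ corrects for its errors exactly. A poor table only raises $C_1$, and with it the number of paths of length one.

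\section{Related work}\label{sec:related}

\paragraph{Auditing best-of-$k$.} \citet{fitas2026} shows that, in the worst case, labels grow logarithmically and generated answers linearly with the largest budget. That paper queries labels at score records, whose frequencies are classical \citep{renyi1962}, and proves lower bounds from separated scales of the score tail. It also weights budget $k$ by $1/k$ when bounding the variance of a sampling design, as we do when adding up queries. \citet{liu2026} obtain a logarithmic label cost when one ranked response per question is verified.

\paragraph{Sampling and testing.} Estimating differences along a geometric sequence of costs is multilevel Monte Carlo \citep{giles2015}. Budget zero is a control variate, known in survey sampling as a difference estimator \citep{cochran1977}. Choosing a sample size from a pilot goes back to \citet{stein1945}, and \citet{dagum2000} use a pilot to adapt to the variance of a bounded variable. Lemma~\ref{lem:testing} is the usual divergence calculation for adaptive experiments \citep{kaufmann2016,garivier2019}. The query cost of averaging a table of bits is a classical question \citep{canetti1995}, and the two-coin argument in Appendix~\ref{app:tables} is a standard way to bound it.

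\paragraph{The closest work.} The model and the theorem are due to \citet{sarkar2026}, whose proof is the only earlier one we know. We take four ideas from them. They telescope over doubling budgets, and they observe that the winner of a path wins one of the blocks covering it. Their paired audit grows each path only as far as some budget requires. Finally, the law in Appendix~\ref{app:bands} is their multiscale law, with labels complemented and parameters changed; they already derive both noise terms from it, converting queries to answers by Wald's identity. Our simplifications are the union bound in Lemma~\ref{lem:windows}, the treatment of all budgets by one table and one pilot, and the use of overlapping bands at that one law to obtain the calibration terms as well.

\section{Discussion}\label{sec:discussion}

The proof shows that the minimax rate does not require balanced rounds. After at most one pass through the list, independent random questions suffice, because the table already absorbs the variation between questions. The upper bound never uses continuity, so (iii) also holds when scores tie.

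The shorter argument has a price in constants. Lemma~\ref{lem:windows} has the factor 6 where the exchange argument gives 1 for $k\le2h$, and the halving audit is not offered as a practical rival to the paired audit. \citet{sarkar2026} also prove refinements outside the statement of their theorem, such as calibration bounds that hold at every law and grow as $\delta\to0$. We do not reprove those, and we do not determine how much of the factor $LJ^2$ is necessary.

\paragraph{Use of AI tools.} This note and its proofs were written by an AI system.

\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Proofs: conventions}\label{app:conv}

\paragraph{An effective horizon.} If $a_*>0$, then $s/a_*=\max(s/v,1)\in[1,K]$, and we put $b=\lfloor s/a_*\rfloor$. If $a_*=0$, then $s=0$, and we put $b=1$. In both cases $1\le b\le K$. Since $\max\{1,\log(b+1)\}\le H_b\le1+\log b$,
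\begin{equation}\label{eq:b}
a_*b\le s\le a_*(b+1),\qquad a_*H_b\le a_*\{1+\log(s/a_*)\}\le2a_*H_b .
\end{equation}

\paragraph{Concentration.} Let $\bar Z$ be the average of $n$ independent copies of a variable $Z$ with variance at most $q$ and $|Z-\E Z|\le2$. Bernstein's inequality \citep[Chapter~2]{blm2013} states that
\begin{equation}\label{eq:bern}
\Prb\{|\bar Z-\E Z|>1/t\}\le2\exp\Bigl\{-\frac n{2qt^2+4t/3}\Bigr\}.
\end{equation}
A count $C\sim\Bin(n,q)$ has $\E e^{\lambda C}=\{1+q(e^\lambda-1)\}^n\le\exp\{nq(e^\lambda-1)\}$, and therefore
\begin{equation}\label{eq:mgf}
\E e^{-C}\le e^{-nq/2},\qquad \E e^{C}\le e^{2nq}.
\end{equation}

\paragraph{Testing.} Write $\kl(\alpha,\beta)$ for the Kullback--Leibler divergence of $\Ber(\alpha)$ from $\Ber(\beta)$. The inequality $\log y\le y-1$ gives
\begin{equation}\label{eq:chi}
\kl(\alpha,\beta)\le\frac{(\alpha-\beta)^2}{\beta(1-\beta)}.
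\end{equation}
We also use the chain rule for divergence and Pinsker's inequality, which says that $2\{\Prb(E)-\Qrb(E)\}^2\le\KL(\Prb\|\Qrb)$ for every event $E$ \citep[Lemma~2.5]{tsybakov2009}.

\begin{lemma}[Testing with labels]\label{lem:testing}
Let $\Prb$ and $\Qrb$ describe one audit run under two laws, or under two priors on laws. Suppose that under both, each new score is uniform on $[0,1]$ given the past. Suppose also that, given the past, the $i$th queried label has mean $\alpha_i$ under $\Prb$ and $\beta_i$ under $\Qrb$. If $E$ is the event that the audit stops with its output in a given set, then
\[
\E_{\Prb}\sum_{i\le m}\kl(\alpha_i,\beta_i)\ge2\{\Prb(E)-\Qrb(E)\}^2 .
\]
\end{lemma}

\begin{proof}
Consider the seed and the first $\tau$ steps, padded with blanks after stopping. In the chain rule the seed, the actions and the scores contribute zero, so the divergence of this transcript is at most the left side. Apply Pinsker's inequality to the event that $E$ has occurred by step $\tau$, and let $\tau\to\infty$.
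\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The upper bound}\label{app:upper}

We analyze the audit of Section~\ref{sec:audit}. Let $q_k=\Prb(D_k\ne0\mid f)$. Given $f$, the variable $D_k\in\{-1,0,1\}$ has mean $\theta_k-\theta_{\half k}$ and variance at most $q_k$, and $C_k\sim\Bin(Lt,q_k)$.

\paragraph{Coverage.} Fix any law and condition on $f$. By \eqref{eq:mgf} and Markov's inequality, $Ltq_k/2\le C_k+L$ except with probability $e^{-L}$. When this holds,
\[
L(2q_kt^2+4t/3)\le4t(C_k+L)+2tL\le n_k .
\]
Given the pilot, $n_k$ is fixed and the paths of step 3 are independent, so \eqref{eq:bern} then puts $\bar D_k$ within $1/t$ of $\theta_k-\theta_{\half k}$ except with probability $2e^{-L}$. All $K$ averages are therefore this accurate with probability at least $1-3Ke^{-L}\ge1-\delta$. On that event $\widehat\theta_k-\theta_k$ is a sum of at most $J$ errors, each of size at most $1/t\le\eps/J$. The audit is valid.

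\paragraph{The cost of one position.} Exactly $T_j=Lt+n_{\ge j}$ paths in steps 2 and 3 reach position $j$. By Jensen's inequality and \eqref{eq:mgf},
\[
\E(C_{\ge j}\mid f)\le\log\sum_{k\ge j}\E(e^{C_k}\mid f)\le\log K+2Lt\,q_{\ge j}.
\]
Since $\log K\le L$ and $t\le33J/(32\eps)$, it follows that
\begin{equation}\label{eq:T}
\E T_j\le13Lt+12Lt^2\,\E q_{\ge j}\le14LJ^2\Bigl(\frac1\eps+\frac{\E q_{\ge j}}{\eps^2}\Bigr).
\end{equation}
If $M\le\eps^{-2}$, then $W_0$ and $W_1$ are independent $\Ber\{p_1(x)\}$ labels given the question $x$, so $\E q_1=2\vbar_1$. Otherwise $q_1\le1=\eps^2M_\eps$. For $k\ge2$, Lemma~\ref{lem:windows} gives $q_k\le6\vbar_{\half k}$. Hence
\begin{equation}\label{eq:q}
\E q_{\ge1}\le\eps^2M_\eps+8\vbar_{\ge1},\qquad q_{\ge j}\le6\vbar_{\ge\half j}\quad(j\ge2).
\end{equation}

\paragraph{Summing the positions.} The table costs at most $M_\eps$ answers and $M_\eps$ queries. The length of each path is fixed before it is drawn, and by symmetry its $j$th answer is a record with probability at most $1/j$. So both $\E N$ and $\E m$ are at most $M_\eps+\sum_jw_j\E T_j$, with $w_j=1$ for answers and $w_j=1/j$ for queries. In either case $w_1=1$ and $w_j\le w_{\half j}$ for $j\ge2$, and each value of $\half j$ arises from at most two indices. Thus \eqref{eq:q} gives $\sum_jw_j\E q_{\ge j}\le\eps^2M_\eps+20\sum_jw_j\vbar_{\ge j}$, and by \eqref{eq:T} the expected cost is at most
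\[
300LJ^2\Bigl(\frac1\eps\sum_jw_j+M_\eps+\frac1{\eps^2}\sum_jw_j\vbar_{\ge j}\Bigr).
\]
Now let the law lie in $\mathcal C(M,K,v,s)$. For answers the last sum is $\sumw\le s$. For queries, note that $\vbar_{\ge j}\le\min(v,\sumw)\le a_*$, split the sum at $b$ and use \eqref{eq:b}:
\[
\sum_j\frac{\vbar_{\ge j}}j\le a_*H_b+\frac s{b+1}\le2a_*\{1+\log(s/a_*)\}.
\]
This proves (iii) and the upper bound in (i).

\subsection{Lower bounds from score bands}\label{app:bands}

Fix a valid audit for the rest of the proof. All scores from now on are uniform on $[0,1]$. If $U$ is the winning score at budget $k$, then $U^k$ is uniform as well.

\paragraph{One law.} Under $P$, at every question, an answer with score $u$ is correct with probability
\[
g(u)=\tfrac12a_*\ind\{u^b<1/2\}.
\]
Then $\vbar_k\le\theta_k=\frac12a_*2^{-k/b}\le v$. This bound on $\vbar_k$ does not increase with $k$, so
\[
\sumw\le\frac{a_*}2\int_0^\infty2^{-y/b}\,dy=\frac{a_*b}{2\log2}\le s,
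\]
and $P$ belongs to $\mathcal C(M,K,v,s)$.

\paragraph{One inequality.} For $k\le K$ define the band $B_k=\{u\in[0,1]:1/4\le u^k<1/2\}$, and let $m_k$ count the queries to answers with scores in $B_k$. Let $Q_k$ be the law with $g+9\eps\ind_{B_k}$ in place of $g$. The winner at budget $k$ lands in $B_k$ with probability $1/4$, so $\theta_k(Q_k)-\theta_k(P)=9\eps/4>2\eps$. By validity, the event $\theta_k(P)\in I_k$ has probability at least $3/4$ under $P$ and at most $1/4$ under $Q_k$.

Labels outside $B_k$ have the same distribution under the two laws. Inside it, $g+9\eps\le1/8+9/32<1/2$, and $g=a_*/2$ if $k\le b$, because then $u^b\le u^k<1/2$. By \eqref{eq:chi}, a query in $B_k$ has divergence at most $162\eps^2/(9\eps+\frac12a_*\ind\{k\le b\})$. Lemma~\ref{lem:testing} requires an expected total of at least $1/2$, so
\begin{equation}\label{eq:band}
\E_Pm_k\ge\frac1{36\eps}+\frac{a_*\ind\{k\le b\}}{648\eps^2}\qquad(1\le k\le K).
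\end{equation}

\paragraph{Generated answers.} The band has length $|B_k|\le1-2^{-1/k}\le1/k$. The decision to generate an answer precedes its score, so the expected number of generated answers in $B_k$ is $\sum_{i\ge1}\Prb_P(N\ge i)|B_k|=|B_k|\,\E_PN$. Only those answers count toward $m_k$, and hence $\E_PN\ge k\,\E_Pm_k$. Take $k=K$ and $k=b$ in \eqref{eq:band}, and use $a_*b\ge s/2$ from \eqref{eq:b}:
\begin{equation}\label{eq:lowN}
\E_PN\ge\max\Bigl\{\frac K{36\eps},\ \frac s{1296\eps^2}\Bigr\}.
\end{equation}

\paragraph{Correctness queries.} Suppose $h$ is the smallest index with $u\in B_h$. Then $u^{2h}<1/4$, so every band containing $u$ has its index in $[h,2h)$. Thus $\sum_k\ind\{u\in B_k\}/k\le1$ for all $u$, which gives $m\ge\sum_km_k/k$. By \eqref{eq:band} and \eqref{eq:b},
\begin{equation}\label{eq:lowm}
\E_Pm\ge\frac{H_K}{36\eps}+\frac{a_*H_b}{648\eps^2}\ge\frac{H_K}{36\eps}+\frac{a_*\{1+\log(s/a_*)\}}{1296\eps^2}.
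\end{equation}

\subsection{The lower bound from the list}\label{app:tables}

We show that some law $P'$ in the class has
\begin{equation}\label{eq:lowM}
\E_{P'}N\ge\E_{P'}m\ge M_\eps/700 .
\end{equation}
If $M_\eps<144$, take $P'=P$, since \eqref{eq:lowm} gives $\E_Pm\ge8/9$. Otherwise put $\gamma=3/\sqrt{M_\eps}\le1/4$, and note that $\eps\le\gamma/3$.

A table $y\in\{0,1\}^M$ defines a law with uniform scores in which every answer at question $x$ has label $y_x$. All its $\vbar_k$ vanish, so it lies in the class, and $\theta_1$ is the average of $y$. Under the priors $\Prb_+$ and $\Prb_-$, draw the bits independently from $\Ber(1/2+\gamma)$ and $\Ber(1/2-\gamma)$ respectively. Chebyshev's inequality gives
\[
\Prb_\pm\bigl\{|\theta_1-(\tfrac12\pm\gamma)|\ge2\gamma/3\bigr\}\le\frac{M_\eps}{16M}\le\frac1{16}.
\]
By validity, the midpoint of $I_1$ is within $\gamma/3$ of $\theta_1$ with probability at least $3/4$. So the midpoint exceeds $1/2$ with probability at least $11/16$ under $\Prb_+$ and at most $5/16$ under $\Prb_-$.

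The first query at a question reveals a bit independent of the past. By \eqref{eq:chi} its divergence is at most $4\gamma^2/(1/4-\gamma^2)\le192/M_\eps$. Later queries at that question repeat a known bit and have divergence zero. Lemma~\ref{lem:testing} now gives $(192/M_\eps)\,\E_+m\ge2(3/8)^2$, so $\E_+m\ge M_\eps/700$. At least one table costs as much as this average, which proves \eqref{eq:lowM}.

\paragraph{Combining the bounds.} By \eqref{eq:lowN} and \eqref{eq:lowM}, the three terms of $R_N$ are at most $36$, $700$ and $1296$ times $\max(\E_PN,\E_{P'}N)$. By \eqref{eq:lowm} and \eqref{eq:lowM}, the same is true of $R_m$ and $\max(\E_Pm,\E_{P'}m)$. Since $36+700+1296<2100$, this proves (ii) and the lower bound in (i). \qed

\end{document}
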